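# On the Ice-Wine Problem: The Capacity Region Above 10 dB and the Linear Combination Forced at Full Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users share a Gaussian multiple-access channel (MAC) with signal-to-noise ratios $P_1,P_2$. The receiver must recover a function of the messages that is one-to-one in each message, such as a linear combination of the codewords. We prove converses for arbitrary codes. For $P_1,P_2\ge10$, the capacity region is the scaled-lattice region of Zhu and Gastpar. At every SNR, if user 1 sends at the full rate $\frac12\log(1+P_1)$, the receiver learns $\mathbf X_1+\frac{P_1}{1+P_1}\mathbf X_2$, in the sense that a further noisy look at it gives only $o(n)$ information in a block of length $n$. Asking for any other nonzero coefficient leaves user 2 with exactly its multiple-access rate. For equal SNRs $P$ and user 1 at full rate, the best rate of user 2 is $\frac12\log\frac{P^2}{1+P}$ when $P\ge4.95$, and $\frac12\log\frac{1+2P}{1+P}$ when $P\le1.45$. The range in between remains open. These two values also hold for the equal-SNR Gaussian two-way relay channel (GTWRC) with non-adaptive terminals and an arbitrary relay.

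## I. Introduction

Lattice codes attain the capacity of the Gaussian channel [1], and their linearity lets a receiver decode a combination of codewords that it cannot decode separately. Consider $n$ uses of the Gaussian MAC
$$\mathbf Y=\mathbf X_1+\mathbf X_2+\mathbf Z,\qquad \mathbb E\|\mathbf X_i\|^2\le nP_i .$$
Throughout, $\mathbf Z$ and $\mathbf Z'$ are independent standard Gaussian noises, logarithms are natural, and $C(x)=\frac12\log(1+x)$. A receiver that wants both messages is limited by $R_i\le C(P_i)$ and $R_1+R_2\le C(P_1+P_2)$. In the Ice-Wine problem it wants only one combination, and the cut-set bound keeps only the constraints $R_i\le C(P_i)$.

For equal powers $P$, the rate $\frac12\log(\frac12+P)$ per user was achieved in [2], [3]. The scheme was extended to the GTWRC with unequal powers in [4]. Ghasemi-Goojani and Behroozi [5, Theorem 1] decode a non-integer combination and reach the point
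$$\Big(\tfrac12\log(1+P),\ \tfrac12\log\tfrac{P^2}{1+P}\Big),\tag{1}$$
at which user 1 meets the cut-set bound. A similar scaling of lattices had appeared for the dirty MAC [6]. The general form of the scheme is due to Zhu and Gastpar [7], [8]. For $\alpha>0$ put
$$V(\alpha)=\frac{P_1+\alpha^2P_2+(1-\alpha)^2P_1P_2}{1+P_1+P_2},\qquad r_1=\frac{P_1}{V(\alpha)},\qquad r_2=\frac{\alpha^2P_2}{V(\alpha)} .$$
If $r_1,r_2>1$, their receiver recovers $\mathbf X_1+\alpha\mathbf X_2$ at all rates $R_i<\frac12\log r_i$ [8, Theorem 1 and proof of Theorem 2]. With $\alpha_A=\frac{P_1}{1+P_1}$ and $\alpha_B=\frac{1+P_2}{P_2}$, define
$$\mathcal R=\bigcup_{\alpha_A\le\alpha\le\alpha_B}\Big\{(R_1,R_2):\ 0\le R_i\le\tfrac12\log r_i,\ i=1,2\Big\}.\tag{2}$$
The point (1) corresponds to $\alpha=\alpha_A$.

All of these are achievability results, and non-Gaussian inputs improve on the lattice rates at low SNR [9], [10]. On the converse side, good computation codes cannot also be good multiple-access codes [11]. We know of no published outer bound that matches (1) or (2).

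In this paper we supply such bounds, for all codes and all targets that are one-to-one in each message. Theorem 1 shows that (2) is the entire capacity region when $P_1,P_2\ge10$. Theorem 2 treats the situation that motivated [5], in which one user has the full rate. It shows that the coefficient $\alpha_A$ is forced at every SNR. It also gives the best rate of the other user in two explicit ranges of powers; in particular, (1) is optimal for $P\ge4.95$. Theorem 3 carries the equal-power values over to the GTWRC with non-adaptive terminals.

Our main tool is the concavity of mutual information in a matrix SNR [12]–[14], applied conditionally on the target. We combine it with reverse hypercontractivity [15], whose use in converses follows Liu, van Handel and Verdú [16] and Liu and Özgür [17]. At full rate we also use the fact that a capacity-achieving code acts as Gaussian noise, due to Polyanskiy and Wu [18] and to Bustin, Poor and Shamai [19].

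Section II contains definitions and two lemmas. Section III derives the converses, Section IV applies them to the GTWRC, and Section V concludes.

## II. Codes and Gaussian Observations

**Definition 1.** A code of length $n$ consists of independent uniform messages $W=(W_1,W_2)$, codewords $\mathbf X_i(W_i)$ meeting the power constraints, a target $T=\varphi(W_1,W_2)$, and a decoder that estimates $T$ from $\mathbf Y$. The function $\varphi$ may depend on the code, but it must be one-to-one in each argument when the other is fixed.

A pair $(R_1,R_2)$ is *achievable* if there are codes whose rates tend to it and whose average error probability tends to zero as $n\to\infty$. The *capacity region* $\mathcal C$ is the set of achievable pairs; it is closed. For $\beta\ne0$, the subset $\mathcal C_\beta$ is obtained by requiring one-to-one encoders and $T=\mathbf X_1+\beta\mathbf X_2$.

This definition covers sums of messages in a group and the combinations decoded in [5]. Dithers known to all nodes are allowed. In that case all information quantities are conditioned on the dither, and each inequality below is applied for a fixed dither and then averaged.

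Shifting a codebook changes no information quantity. We center both codebooks and then shift them by suitable orthogonal vectors. Thus we may assume that
$$\mathbb E\|\mathbf X_i\|^2=nP_i,\qquad \mathbb E\langle\mathbf X_1,\mathbf X_2\rangle=0 .\tag{3}$$
Fix $\alpha\in[\alpha_A,\alpha_B]$, and let $\mathbf S$ be the $2\times n$ matrix with rows $\mathbf S_1=\mathbf X_1/\sqrt{V}$ and $\mathbf S_2=\alpha\mathbf X_2/\sqrt V$. Row $i$ has power $r_i$. Put $p_i=1/r_i$ and $\Pi_0=\operatorname{diag}(p_1,p_2)$. We write $e_1,e_2$ for the unit vectors and $\mathbf 1=e_1+e_2$, and we always take $\{i,j\}=\{1,2\}$.

**Definition 2.** For a symmetric $2\times2$ matrix $\Pi\succeq\Pi_0$, let $\mathbf Y_\Pi$ be $\Gamma\mathbf S$ plus fresh standard Gaussian noise, where $\Gamma^{\mathsf T}\Gamma=\Pi-\Pi_0$. All choices of $\Gamma$ are statistically equivalent. Define
$$L(\Pi)=\tfrac1nH(W|\mathbf Y_\Pi),\qquad L_i(\Pi)=\tfrac1nH(W_i|\mathbf Y_\Pi),$$
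$$D(\Pi)=\tfrac12\log\frac{\det\Pi}{\det\Pi_0}-\tfrac1nI(W;\mathbf Y_\Pi).\tag{4}$$
For $c\ge p_i$, let $D_i(c)=D(\Pi_0+(c-p_i)e_ie_i^{\mathsf T})$. This corresponds to observing $\sqrt{c-p_i}\,\mathbf S_i+\mathbf Z$.

By (3), $nD(\Pi)$ is the relative entropy of $\mathbf Y_\Pi$ with respect to its law under independent white Gaussian inputs of the same powers.

We use four known results.

* **Concavity** [12]–[14]. For a finitely valued vector $U$, the map $K\mapsto I(U;K^{1/2}U+\mathbf Z)$ is concave on positive semidefinite matrices. Its first two derivatives in a direction $M$ are $\frac12\mathbb E\operatorname{tr}(\Phi M)$ and $-\frac12\mathbb E\operatorname{tr}(\Phi M\Phi M)$, where $\Phi$ is the posterior covariance of $U$.
* **Gibbs' inequality.** $\mathbb E_P\,g\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^g$.
* **Talagrand's inequality** [20]. Any law $P$ on $\mathbb R^n$ can be coupled with $Q=\mathcal N(0,\nu I)$ at mean squared distance at most $2\nu\,\mathrm{KL}(P\|Q)$.
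* **Borell's inequality** [15], [17, Lemma 2]. Write $\|U\|_q=(\mathbb EU^q)^{1/q}$ and $\|U\|_0=e^{\mathbb E\log U}$. For bounded positive $f$, let $f_t(y)=\mathbb Ef(y+\sqrt t\,\mathbf Z)$. If $q_1<q_2<1$ and $0<u\le t(1-q_2)/(1-q_1)$, then for every $x$,
$$\|f_{t-u}(x+\sqrt u\,\mathbf Z)\|_{q_1}\ge\|f(x+\sqrt t\,\mathbf Z)\|_{q_2}.\tag{5}$$

The first lemma is a form of the argument behind Costa's concavity of entropy power [21].

**Lemma 1.** $D$ is nonnegative and nondecreasing in $\Pi$. Along a ray $\Pi_t=\Pi+tuu^{\mathsf T}$ with $t\ge0$ and $u\neq0$, it is a convex function of $x=u^{\mathsf T}\Pi_t^{-1}u$. In particular,
$$L(\Pi')\le L(\Pi)+\tfrac12\log\frac{\det\Pi}{\det\Pi'}\qquad(\Pi_0\preceq\Pi'\preceq\Pi),\tag{6}$$
$$D_i(b)\le\frac{1-p_i/b}{1-p_i/c}\,D_i(c)\qquad(p_i<b\le c).\tag{7}$$

*Proof.* The first claim is data processing for relative entropy, and (6) follows from it by (4).

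Let $\phi(t)$ be the per-letter MMSE of $u^{\mathsf T}\mathbf S$ given $\mathbf Y_{\Pi_t}$. Differentiating in $t$ gives $x'=-x^2$ and $D'=(x-\phi)/2$. The second-derivative formula and Jensen's inequality give $\phi'\le-\phi^2$. Hence
$$\frac{dD}{dx}=-\frac{x-\phi}{2x^2},\qquad \frac{d}{dt}\,\frac{x-\phi}{x^2}\ge\Big(1-\frac\phi x\Big)^2\ge0 .$$
So $x$ decreases with $t$ and $dD/dx$ does not increase with $t$, which proves convexity. For (7), note that $D_i(c)$ is convex in $1/c$ and vanishes at $c=p_i$. ∎

The second lemma bounds the error made by treating one codeword as Gaussian noise.

**Lemma 2.** Let $\Pi=\Pi_0+gg^{\mathsf T}$ with $g_j\ne0$, and let $c>p_j$. Put
$$b=p_i+g_i^2,\qquad s=\frac{g_j^2\,p_i}{b\,(c-p_j)} .$$
Then
$$D(\Pi)\le D_j(c)+\frac{D_i(b)}{1-s}\qquad\text{if }s<1,\tag{8}$$
$$L_j(\Pi)\le\tfrac1nH\big(W_j\,\big|\,\sqrt{c-p_j}\,\mathbf S_j+\mathbf Z\big)+\frac{D_i(b)}{s-1}\qquad\text{if }s>1.\tag{9}$$

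*Proof.* The observation $\mathbf Y_\Pi$ is equivalent to $\mathbf A=\mathbf S_j+\mathbf N$, where $\mathbf N=(g_i\mathbf S_i+\mathbf Z)/g_j$ is independent of $W_j$. This noise has power $\tau=b/(p_ig_j^2)$, and its relative entropy with respect to $\mathcal N(0,\tau I)$ is $nD_i(b)$. The observation that defines $D_j(c)$ is equivalent to $\mathbf B=\mathbf S_j+\sqrt{s\tau}\,\mathbf Z$.

Suppose $s<1$. Let $f$ be the density of $\mathbf A$ with respect to $\mathcal N(0,(r_j+\tau)I)$; it is bounded and positive. For every $x$, inequality (5) with $(q_1,q_2)=(0,1-s)$, followed by Gibbs' inequality, gives
$$\mathbb E\log f_{(1-s)\tau}(x+\sqrt{s\tau}\,\mathbf Z)\ \ge\ \frac{\log\mathbb Ef(x+\sqrt\tau\,\mathbf Z)^{1-s}}{1-s}\ \ge\ \mathbb E\log f(x+\mathbf N)-\frac{nD_i(b)}{1-s}.$$
Average over $x=\mathbf S_j$. On the right, $\mathbb E\log f(\mathbf A)=nD(\Pi)$. On the left, $f_{(1-s)\tau}$ has mean one under $\mathcal N(0,(r_j+s\tau)I)$, so Gibbs' inequality gives $\mathbb E\log f_{(1-s)\tau}(\mathbf B)\le nD_j(c)$. This proves (8).

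Suppose $s>1$. For a message $m$ with scaled codeword $x_m$, let $f^m(y)=\Pr(W_j=m\,|\,\mathbf B=y)$ and $k^m=(f^m)_{(s-1)\tau}$. Gibbs' inequality, followed by (5) with $(q_1,q_2)=(1-s,0)$, gives
$$-\mathbb E\log k^m(x_m+\mathbf N)\le\frac{nD_i(b)+\log\mathbb E\,k^m(x_m+\sqrt\tau\,\mathbf Z)^{1-s}}{s-1}\le\frac{nD_i(b)}{s-1}-\mathbb E\log f^m(x_m+\sqrt{s\tau}\,\mathbf Z).$$
Average over $m$. Since $\sum_mk^m=1$, the left side is at least $H(W_j|\mathbf A)$. The last term becomes $H(W_j|\mathbf B)$. This proves (9). ∎

## III. Our Converse

Consider a sequence of codes that achieves $(R_1,R_2)$. All parameters below are fixed as $n\to\infty$. Fano's inequality gives $H(T|\mathbf Y)=o(n)$, and hence
$$H(W_1|\mathbf X_1+\mathbf Z)=H(W_1|\mathbf Y,W_2)=o(n).\tag{10}$$

### A. The basic inequality

**Lemma 3.** Let $\Pi_Y=\Pi_0+\gamma\gamma^{\mathsf T}$, with $\gamma=\sqrt V\,(1,1/\alpha)^{\mathsf T}$, be the matrix of the actual channel. Let $\Pi',\Pi''\succeq\Pi_0$ and $\lambda\in[0,1]$. If $\Pi\succeq\Pi_Y$ and $\Pi\succeq\lambda\Pi'+(1-\lambda)\Pi''$, then
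$$L(\Pi)\le\lambda L_2(\Pi')+(1-\lambda)L_1(\Pi'')+o(1).$$

*Proof.* Put $\Psi(\Pi)=\frac1nH(W|T,\mathbf Y_\Pi)$. This function is nonincreasing. It is also convex, by the concavity result applied for each value of $T$. The target and either message determine $W$, so $\Psi\le\min(L_1,L_2)$. For $\Pi\succeq\Pi_Y$ we have $H(T|\mathbf Y_\Pi)\le H(T|\mathbf Y)$, so $L(\Pi)\le\Psi(\Pi)+o(1)$. Combining these facts proves the lemma. ∎

We now choose the matrices. Let $\mu=\Pi_Y^{-1}\mathbf 1$, that is,
$$\mu_1=\frac{P_1(1+P_2-\alpha P_2)}{(1+P_1+P_2)V},\qquad \mu_2=\frac{\alpha P_2\,(\alpha(1+P_1)-P_1)}{(1+P_1+P_2)V}.$$
These weights are nonnegative and sum to one. They equal $(1,0)$ at $\alpha_A$ and $(0,1)$ at $\alpha_B$. With $w=(\mu_2,-\mu_1)^{\mathsf T}$, define
$$\Pi(d)=\mathbf 1\mathbf 1^{\mathsf T}+d\,ww^{\mathsf T},\qquad \Pi_i(c,d)=c\,\mathbf 1\mathbf 1^{\mathsf T}+d\,e_je_j^{\mathsf T}.$$
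Their determinants are $d$ and $cd$.

Since $\Pi_Y-\mathbf 1\mathbf 1^{\mathsf T}$ annihilates $\mu$, we have $\Pi_Y=\Pi(d_0)$ for some $d_0>0$. Since $\gamma$ and $w$ are not parallel, $\Pi(d)\succeq\Pi_0$ holds exactly when $d\ge d_0$. For $d>p_1+p_2$, computing a determinant shows that $\Pi_i(c,d)\succeq\Pi_0$ exactly when
$$c\ge b_i(d):=p_i+\frac{p_i^2}{d-p_1-p_2}.$$

Write
$$\epsilon_i=R_i-\tfrac12\log r_i,\qquad \Delta(d)=D(\Pi(d)),\qquad G_i(c,d)=D(\Pi_i(c,d))-D_i(c).$$
By Lemma 1, $\Delta$ is convex in $1/d$. From (4) and the chain rule $I(W_j;\mathbf Y_\Pi)=I(W;\mathbf Y_\Pi)-I(W_i;\mathbf Y_\Pi|W_j)$, we get
$$\begin{aligned}L(\Pi(d))&=\epsilon_1+\epsilon_2-\tfrac12\log d+\Delta(d)+o(1),\\ L_j(\Pi_i(c,d))&=\epsilon_j-\tfrac12\log d+G_i(c,d)+o(1).\end{aligned}\tag{11}$$

For $b=b_i(d)$, the matrix $\Pi_i(b,d)-\Pi_0$ has rank one. In the notation of Lemma 2, $g_j^2=b^2/(b-p_i)$ and $1-p_i/b=p_i/(d-p_j)$, so $s=(d-p_j)/(c-p_j)$. Hence (8) and (7) give, for all $c>d$ and $c'\ge b_i(d)$,
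$$G_i(b_i(d),d)\le D_j(c)+\frac{p_i\,c'}{(c-d)(c'-p_i)}\,D_i(c').\tag{12}$$

### B. The capacity region

Our aim is to show that $\epsilon:=\mu_1\epsilon_1+\mu_2\epsilon_2\le0$. We have the identity
$$\mu_1\Pi_1(c_1,d)+\mu_2\Pi_2(c_2,d)=(\mu_1c_1+\mu_2c_2+\mu_1\mu_2d)\,\mathbf 1\mathbf 1^{\mathsf T}+d\,ww^{\mathsf T}.$$
Suppose $d>p_1+p_2$ and $b_i(d)\le c_i\le1-d/4$ for both $i$. Then this matrix lies between $\Pi_0$ and $\Pi(d)$, so $d\ge d_0$ and $\Pi(d)\succeq\Pi_Y$. Lemma 3 and (11) yield
$$\epsilon+\Delta(d)\le\mu_1G_1(c_1,d)+\mu_2G_2(c_2,d)+o(1).\tag{13}$$

We apply (13) at two values of $d$, so that the unknown terms cancel. Choose $d,d',c$ with
$$p_1+p_2<d<d'<c\le1-d'/4,\qquad b_i(d)\le c\quad(i=1,2),\tag{14}$$
and put
$$\rho=\frac1{(1-c)(1/d-1/d')},\qquad \eta=\max_i\frac{p_i\,c}{(c-d')(c-p_i)}.$$
Assume that
$$\rho\,\mu_j(\mu_j+\eta\mu_i)\le1\qquad(i=1,2).\tag{15}$$

First use (13) at $d'$, with $c_i=b_i(d')\le c$. By (12) with $c'=c$,
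$$\epsilon+\Delta(d')\le\sum_i(\mu_j+\eta\mu_i)D_i(c)+o(1).\tag{16}$$

Next define $d_1,d_2$ by
$$\frac1{d_i}=\frac1d-\frac{\mu_j^2}{1-c}=\frac{1-\rho\mu_j^2}{d}+\frac{\rho\mu_j^2}{d'} .$$
By (15), this is a convex combination of $1/d$ and $1/d'$. Since $e_j=\mu_j\mathbf 1\pm w$, the coefficient matrix of $\Pi(d_i)-\Pi_i(c,d)$ in the basis $\mathbf 1,w$ is
$$\begin{pmatrix}1-c-d\mu_j^2&\mp d\mu_j\\ \mp d\mu_j&d_i-d\end{pmatrix}.$$
Its diagonal entries equal $(1-c)d/d_i$ and $dd_i\mu_j^2/(1-c)$, so its determinant is zero and it is positive semidefinite. Lemma 1 therefore gives
$$D(\Pi_i(c,d))\le\Delta(d_i)\le\Delta(d)+\rho\mu_j^2\Delta(d').$$
Using this in (13) at $d$, with $c_1=c_2=c$, we obtain
$$\epsilon+\sum_i\mu_iD_i(c)\le\rho\mu_1\mu_2\,\Delta(d')+o(1).\tag{17}$$

Multiply (16) by $\rho\mu_1\mu_2$ and add (17):
$$(1+\rho\mu_1\mu_2)\,\epsilon\le\sum_i\mu_i\big[\rho\mu_j(\mu_j+\eta\mu_i)-1\big]D_i(c)+o(1)\le o(1).$$
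Hence $\epsilon\le0$ whenever (14) and (15) can be met.

Now let $P_1,P_2\ge10$, so that $\frac{10}{11}\le\alpha\le\frac{11}{10}$. The convex function $V(\alpha)$ equals $\alpha$ at both $\alpha_A$ and $\alpha_B$, so $V(\alpha)\le\alpha$ between them. Thus $p_1\le\alpha/10$ and $p_2\le1/(10\alpha)$, which gives $p_i\le0.11$ and $p_1+p_2\le0.201$. Take
$$(d,d',c)=(0.23,\ 0.48,\ 0.55).$$
Then $b_i(d)<0.53$, $\rho<0.99$ and $\eta<1.97$. So (14) holds, and (15) holds because $\mu_j(\mu_j+2\mu_i)=1-\mu_i^2\le1$.

It follows that the closed sets $\{\alpha:\epsilon_1\le0\}$ and $\{\alpha:\epsilon_2\le0\}$ cover $[\alpha_A,\alpha_B]$. The first contains $\alpha_A$ and the second contains $\alpha_B$. By connectedness they intersect, and therefore $(R_1,R_2)\in\mathcal R$.

Finally, let $P_1=P_2=P\ge7.5$ and $\alpha=1$. Then $\mu_i=\frac12$ and $r_i=\frac12+P\ge8$. Take $(d,d',c)=(0.28,0.5,0.7)$. Then $b_i(d)<0.65$, $\rho<2.13$ and $\eta<0.77$, so (14) and (15) hold. This gives $R_1+R_2\le\log(\frac12+P)$.

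Together with the achievability result of [8], this establishes our first theorem.

**Theorem 1.** *If $P_1,P_2\ge10$, then $\mathcal C=\mathcal R$. If $P_1=P_2=P\ge7.5$, then the largest sum rate in $\mathcal C$ is $\log(\frac12+P)$, and it is attained at equal rates.*

### C. One user at full rate

Now let the powers be arbitrary, and suppose that $R_1=C(P_1)$. Take $\alpha=\alpha_A$. Then $V=\alpha$, $\mu=(1,0)$ and $\Pi(d)=\Pi_1(1,d)$. Moreover,
$$p_1=\frac1{1+P_1},\qquad p_2=\frac{1+P_1}{P_1P_2},\qquad d_0=p_2+\frac1{P_1},\qquad b_1(d_0)=1,\qquad\epsilon_1=0 .$$
Since $\sqrt{1-p_1}\,\mathbf S_1=\mathbf X_1$, (10) gives $D_1(1)=o(1)$.

**Lemma 4.** Under these assumptions, let $d\ge d_0$ and $v=(1,-1)^{\mathsf T}$.

(a) If $\Pi'\succeq\Pi_0$ and $v^{\mathsf T}\Pi'v\le d$, then $L(\Pi(d))\le L_1(\Pi')+o(1)$.

(b) $\Delta(d)\ge D_2(d)-o(1)$.

*Proof.* (a) Fix $d_+>d$, and let $b=b_1(d_+)<1$. Since $\Pi_1(b,d_+)\preceq\Pi(d_+)$, we have $G_1(b,d_+)\le\Delta(d_+)$. As $\epsilon_1=0$, (11) gives
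$$L_2(\Pi_1(b,d_+))\le L(\Pi(d_+))+o(1).$$
For $\theta\in(0,1)$,
$$\Pi(d_+)-(1-\theta)\Pi_1(b,d_+)-\theta\Pi'=(1-\theta)(1-b)\mathbf 1\mathbf 1^{\mathsf T}+\theta\big(\Pi(d_+)-\Pi'\big).$$
The form $\Pi(d_+)-\Pi'$ is strictly positive at $v$, which spans the kernel of $\mathbf 1\mathbf 1^{\mathsf T}$. So the right side is positive semidefinite for a small fixed $\theta$. Lemma 3 then gives
$$L(\Pi(d_+))\le(1-\theta)L(\Pi(d_+))+\theta L_1(\Pi')+o(1).$$
Hence $L(\Pi(d_+))\le L_1(\Pi')+o(1)$. By (6), replacing $d_+$ by $d$ costs at most $\frac12\log(d_+/d)$, which is arbitrarily small.

(b) We follow the argument of [18]. Represent $\mathbf Y_{\Pi(d)}$ as $\mathbf A=(\mathbf Y,\sqrt{d-d_0}\,\mathbf S_2+\mathbf Z')$. Form $\mathbf A'$ by replacing $\mathbf X_1+\mathbf Z$ with white Gaussian noise of power $1+P_1$. Since $D_1(1)=o(1)$, Talagrand's inequality provides a coupling with $\mathbb E\|\mathbf A-\mathbf A'\|^2=o(n)$.

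The density $f$ of $\mathbf A'$ is a convolution with the standard Gaussian density. Therefore $\nabla^2\log f\succeq-I$ and $\mathbb E\|\nabla\log f(\mathbf A')\|^2\le2n$. Taylor's formula and the Cauchy–Schwarz inequality give
$$h(\mathbf A)\le-\mathbb E\log f(\mathbf A)\le h(\mathbf A')+o(n).$$
Subtract both sides from the entropy of the Gaussian reference law, which is the same for $\mathbf A$ and $\mathbf A'$. For $\mathbf A$ the difference is $n\Delta(d)$. For $\mathbf A'$ it is $nD_2(d)$, because $\mathbf A'$ observes $\mathbf S_2$ in Gaussian noise with total SNR $1/P_1+d-d_0=d-p_2$. ∎

We draw three consequences.

*The forced combination.* Apply Lemma 4(a) with $d=d_0$ and $\Pi'=\Pi_Y+t\mathbf 1\mathbf 1^{\mathsf T}$, for any $t>0$. Since $L_1\le L$, we get, for every fixed $\sigma>0$,
$$I(W;\mathbf U\,|\,\mathbf Y)=o(n),\qquad \mathbf U=\mathbf X_1+\alpha_A\mathbf X_2+\sigma\mathbf Z'.\tag{18}$$
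Suppose now that $T=\mathbf X_1+\beta\mathbf X_2$ with $\beta\notin\{0,\alpha_A\}$, and take $\sigma=|1-\alpha_A/\beta|$. Then
$$\frac{\beta\mathbf U-\alpha_AT}{\beta-\alpha_A}=\mathbf X_1\pm\mathbf Z',$$
so $H(W|T,\mathbf U)=H(W_1|T,\mathbf U)=o(n)$ by (10). Consequently,
$$H(W|\mathbf Y)\le I(W;\mathbf U|\mathbf Y)+H(T|\mathbf Y)+H(W|T,\mathbf U)=o(n).$$
This forces $R_1+R_2\le C(P_1+P_2)$, that is, $R_2\le C\big(\frac{P_2}{1+P_1}\big)$.

*Large powers.* Assume that
$$P_1>1,\qquad \frac{1+P_1}{P_1P_2}\le d(1-d),\qquad\text{where } d=\max\Big\{\frac{2+P_1}{2+2P_1},\ \frac1{\sqrt{P_1}}\Big\}.\tag{19}$$
Then $d<1$ and $d_0\le d-d^2+1/P_1\le d$. From $2d\ge1+p_1$ we get $(1-d)(2d-p_1)\le d-p_1$. Hence $p_2(2d-p_1)\le d(d-p_1)$, which is equivalent to $b_2(d)\le d$.

Apply Lemma 4(a) with $\Pi'=\Pi_2(b_2(d),d)$. Then use (11), and (12) with $c=1$ and $c'=d$:
$$\epsilon_2+\Delta(d)\le D_1(1)+\frac{p_2\,d}{(1-d)(d-p_2)}\,D_2(d)+o(1).$$
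The fraction is at most one, because $p_2\le d(1-d)$. Lemma 4(b) and $D_1(1)=o(1)$ now give $\epsilon_2\le0$. That is, $R_2\le\frac12\log\frac{P_1P_2}{1+P_1}$.

*Small powers.* Assume that
$$P_1\le1.6,\qquad (P_1-1)(1+P_1+2P_2)\le1+P_1.\tag{20}$$
By (4),
$$L(\Pi_Y)=R_1+R_2-C(P_1+P_2)+\Delta(d_0)+o(1).$$
So the bound $R_1+R_2\le C(P_1+P_2)$ follows once we show that $L(\Pi_Y)\le\Delta(d_0)+o(1)$.

Let $\Pi'$ be the matrix of an observation $a_1\mathbf X_1+a_2\mathbf X_2+\mathbf Z$. Then $v^{\mathsf T}\Pi'v=p_1+p_2+(\alpha a_1-a_2)^2/\alpha$. This equals $d_0$ when $\alpha a_1-a_2=1-\alpha$, and in that case Lemma 4(a) gives $L(\Pi_Y)\le L_1(\Pi')+o(1)$.

If $P_1\le1$, take $(a_1,a_2)=(1/P_1,0)$. Since $a_1\ge1$, (10) gives $L_1(\Pi')=o(1)$, as required.

If $P_1>1$, take $(a_1,a_2)=(P_1,P_1-1)$ and use Lemma 2 with $j=1$ and $c=1$. Here
$$s=\frac{P_1^2}{1+a_2^2P_2},\qquad b=p_2(1+a_2^2P_2).$$
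Since $P_1\le1.6$, we have $a_2^2(1+P_1)\le1$, and so $b\le p_2\big(1+\frac{P_2}{1+P_1}\big)=d_0$. By (7),
$$D_2(b)\le\frac{a_2^2(1+P_1+P_2)}{1+a_2^2P_2}\,D_2(d_0).$$
The second condition in (20) says exactly that this positive fraction is at most $s-1$. Thus (9), (10) and Lemma 4(b) give
$$L_1(\Pi')\le D_2(d_0)+o(1)\le\Delta(d_0)+o(1).$$

The rate $C\big(\frac{P_2}{1+P_1}\big)$ is achieved by decoding both messages. Under (19) we have $r_2\ge4$, and the rate $\frac12\log r_2$ is achieved by the lattice scheme of [5], [8]. We have therefore obtained the following result.

**Theorem 2.** *Let $R_2^*$ be the largest $R_2$ with $(C(P_1),R_2)\in\mathcal C$.*

*(a) For all $P_1,P_2>0$, every sequence of codes that achieves a pair with $R_1=C(P_1)$ satisfies (18) for every $\sigma>0$.*

*(b) For all $P_1,P_2>0$ and all $\beta\notin\{0,\alpha_A\}$, the largest $R_2$ with $(C(P_1),R_2)\in\mathcal C_\beta$ is $C\big(\frac{P_2}{1+P_1}\big)$.*

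*(c) Under (19), $R_2^*=\frac12\log\frac{P_1P_2}{1+P_1}$.*

*(d) Under (20), $R_2^*=C\big(\frac{P_2}{1+P_1}\big)$.*

**Remark 1.** For equal powers $P\ge4$, condition (19) reads $4(1+P)/P^2\le1-(1+P)^{-2}$, which holds for all $P\ge4.95$. Condition (20) holds for all $P\le1.45$.

For unequal powers there is a sharp transition at $P_1=1$. If $P_1\le1$, part (d) applies for every $P_2$, so at this corner computing is no easier than decoding both messages. If $P_1>1$, part (c) applies for all large $P_2$ and gives a strictly larger rate.

**Remark 2.** For nested lattice codes, a receiver that knows the modulo sum can also find the real sum [22]. Part (a) is a counterpart for arbitrary codes and targets at full rate, although it concerns information and does not assert exact recovery. Part (b) includes the plain sum $\beta=1$, so the non-integer coefficient of [5] cannot be avoided.

**Remark 3.** For equal powers in $[1.84,\,3.49]$, both formulas for $R_2^*$ fail. Fix $P_1=P$, and view $R_2^*$ as a function of $Q=P_2$. It is concave by time sharing, and it is at least
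$$m(Q)=C\Big(\frac Q{1+P}\Big)\qquad\text{and}\qquad \ell(Q)=\tfrac12\log\frac{PQ}{1+P}.$$
If it equals either function at $Q=P$, then it lies below the tangent to that function at $Q=P$.

For $m$, comparing the tangent with $\ell$ at $Q=1+2P$ gives $\log P\le\frac{1+P}{1+2P}$. This is false for $P\ge1.84$. For $\ell$, evaluating the tangent at $Q=0$ gives $P^2\ge e(1+P)$. This is false for $P\le3.49$. So some restriction on the powers is necessary in Theorem 1 and in parts (c) and (d).

## IV. The Gaussian Two-Way Relay Channel

In the GTWRC, a relay observes $\mathbf Y$ and sends a causal function $\mathbf X_R$ of it. Terminal $i$ receives $\mathbf Y_i=\mathbf X_R+\mathbf Z_i$ and must decode $W_j$. All three nodes have average power $P$, and all noises are independent and standard Gaussian. The terminals are *non-adaptive* if $\mathbf X_i$ depends only on $W_i$ and the dither, as in [4], [5]. The relay need not decode anything.

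**Theorem 3.** *In this GTWRC with non-adaptive terminals, the largest $R_2$ achievable together with $R_1=C(P)$ is $\frac12\log\frac{P^2}{1+P}$ if $P\ge4.95$, and $C\big(\frac P{1+P}\big)$ if $P\le1.45$.*

*Proof.* For achievability, the relay decodes the target of each block and broadcasts it in the next block with a random code, as in [4]. Terminal $i$ knows $W_i$, so it has about $e^{nR_j}$ candidates and succeeds when $R_j<C(P)$. Taking the closure gives the stated points.

For the converse, the proofs of Theorem 2(c) and (d) use decodability only through (10) and Lemma 3. We establish both with $T:=\mathbf Y_2$ in place of the target.

The pairs $(W,\mathbf Y_1)$ and $(W,\mathbf Y_2)$ have the same law. Fano's inequality therefore gives $H(W_i|T,W_j)=o(n)$ for both $i$. Since $W\to\mathbf Y\to T$ is a Markov chain, (10) follows. The function $\Psi(\Pi)=\frac1nH(W|T,\mathbf Y_\Pi)$ is again convex and nonincreasing, and $\Psi\le\min(L_1,L_2)+o(1)$. It remains to show that $L(\Pi)\le\Psi(\Pi)+o(1)$ for $\Pi\succeq\Pi_Y$.

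We have $I(W;T)\ge nC(P)-o(n)$ and $I(\mathbf Y;T)\le nC(P)$. Hence
$$I(\mathbf Y;T|W)=h(T|W)-h(T|\mathbf Y)=o(n).$$
We now argue as in [17]. Fix $s\in(0,1)$, and put $\mathbf B=\mathbf X_1+\mathbf X_2+\sqrt s\,\mathbf Z'$. Let $f^t(y)$ be the density of $T$ at $t$ given $\mathbf Y=y$. Inequality (5) with $(q_1,q_2)=(0,1-s)$, followed by Gibbs' inequality, gives
$$\mathbb E\big[\log (f^t)_{1-s}(\mathbf B)\,\big|\,W=m\big]\ge\mathbb E\big[\log f^t(\mathbf Y)\,\big|\,W=m,T=t\big]-\frac{\mathrm{KL}(P_{\mathbf Y|m,t}\|P_{\mathbf Y|m})}{1-s}.$$
For each $y$, the function $t\mapsto(f^t)_{1-s}(y)$ is a probability density. Also, $\mathbf B$ and $T$ are independent given $W$. Averaging over $(W,T)$ therefore yields
$$h(T|\mathbf B)\le h(T|\mathbf Y)+\frac{I(\mathbf Y;T|W)}{1-s},$$
and so $I(W;T|\mathbf B)=h(T|\mathbf B)-h(T|W)=o(n)$.

For $\Pi\succeq\Pi_Y$, put $\tilde\Pi=\Pi+(s^{-1}-1)\gamma\gamma^{\mathsf T}$. Then $\mathbf B$ is a degraded version of $\mathbf Y_{\tilde\Pi}$, so $I(W;T|\mathbf Y_{\tilde\Pi})=o(n)$. Consequently,
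$$L(\tilde\Pi)\le\Psi(\tilde\Pi)+o(1)\le\Psi(\Pi)+o(1).$$
By (6), $L(\Pi)$ exceeds $L(\tilde\Pi)$ by at most $\frac12\log(\det\tilde\Pi/\det\Pi)$, which tends to zero as $s\uparrow1$. ∎

As a numerical example, take $P=5$, the value used in [5, Fig. 2]. The cut-set bound allows $1.292$ bits for each user. When user 1 takes all of it, user 2 can get $1.029$ bits and no more, whatever the relay does. If the relay must recover $\mathbf X_1+\mathbf X_2$, user 2 gets only $0.437$ bits.

## V. Conclusion

We determined the capacity region of the Ice-Wine problem when both SNRs are at least $10$, over all codes and all targets that are one-to-one in each message. When user 1 sends at full rate, we showed at every SNR that $\alpha_A$ is the only nonzero coefficient that can beat decoding both messages. For equal SNRs, we found the best rate of user 2 at this corner for $P\le1.45$ and for $P\ge4.95$, and we extended these values to the GTWRC with non-adaptive terminals. The corner for $1.45<P<4.95$, the whole region below $10$ dB, and the case of adaptive terminals remain open.

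## References

[1] U. Erez and R. Zamir, "Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, 2004.

[2] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[3] M. P. Wilson, K. Narayanan, H. D. Pfister, and A. Sprintson, "Joint physical layer coding and network coding for bidirectional relaying," *IEEE Trans. Inf. Theory*, 2010.

[4] W. Nam, S.-Y. Chung, and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within ½ bit," *IEEE Trans. Inf. Theory*, 2010.

[5] S. Ghasemi-Goojani and H. Behroozi, "On the Ice-Wine problem: Recovering linear combination of codewords over the Gaussian multiple access channel," arXiv:1408.4100.

[6] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, 2011.

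[7] J. Zhu and M. Gastpar, "Asymmetric compute-and-forward with CSIT," arXiv:1401.3189.

[8] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463.

[9] J. Zhu and M. Gastpar, "Compute-and-forward using nested linear codes for the Gaussian MAC," *Proc. IEEE ITW*, 2015.

[10] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to algebraic network information theory," arXiv:1606.09548.

[11] J. Zhu, S. H. Lim, and M. Gastpar, "Communication versus computation: Duality for multiple access channels and source coding," arXiv:1707.08621.

[12] M. Lamarca, "Linear precoding for mutual information maximization in MIMO systems," *Proc. ISWCS*, 2009.

[13] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

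[14] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[15] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[16] J. Liu, R. van Handel, and S. Verdú, "Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity," *Proc. IEEE ISIT*, 2017.

[17] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[19] R. Bustin, H. V. Poor, and S. Shamai, "The effect of maximal rate codes on the interfering message rate," arXiv:1404.6690.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[21] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

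[22] B. Nazer, "Successive compute-and-forward," *Proc. Int. Zurich Seminar on Communications*, 2012.
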